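# Sub-Gaussian Generalization Error Bounds for Optimization Algorithms via Signed Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of an optimization algorithm for Regularized Empirical Risk Minimization (R-ERM) can be bounded by its convergence error and the stability $\beta_0$ of the exact minimizer. At confidence $1-\delta$, the best known bounds contain the term $\beta_0\log(1/\delta)$, which cannot be improved for general stable algorithms. We show that it can be improved for R-ERM. For convex $L$-Lipschitz losses on a hypothesis space of diameter $D$, we replace it by $(\beta_0+LD/\sqrt n)\sqrt{\log(1/\delta)}$ whenever the latter is smaller. The bound needs no smoothness and contains neither the dimension nor $\log n$. In particular, one regularization coefficient of order $1/\sqrt n$ gives the optimal rate $\sqrt{\log(1/\delta)/n}$ at all confidence levels. A matching lower bound determines the worst-case tail of R-ERM for this and every larger coefficient.

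## 1 Introduction

A standard way to learn a model is to minimize the average training loss plus a regularizer. The minimization is carried out approximately, by gradient descent (GD), stochastic gradient descent (SGD), or a variance-reduced method such as SVRG. Convergence analysis describes how fast these algorithms solve the training problem. A generalization bound has to turn this into a guarantee on unseen data.

Meng et al. (2016) obtained such a guarantee for smooth convex losses from the stability of R-ERM (Bousquet and Elisseeff 2002). Write $\beta_0=\mathcal O(1/\lambda n)$ for the stability and $p=\ln(4/\delta)$. The stability term is $2\beta_0$ in their expected bound (Theorem 3.1), and of order $\beta_0\sqrt{np}$ in their high-probability bound (Theorem 3.5). The latter does not tend to zero for the usual choice $\lambda\asymp1/\sqrt n$.

Feldman and Vondrák (2019) and Bousquet, Klochkov, and Zhivotovskiy (2020) reduced this term to $\beta_0p\ln n$. Klochkov and Zhivotovskiy (2021) removed the accompanying sampling error for strongly convex objectives. Nguyen-Cung and Nguyen (2026a; 2026b) removed the factor $\ln n$, and their bound $\mathcal O(\beta_0p)$ is the closest earlier result. The linear dependence on $p$ is optimal among uniformly stable algorithms (Dewasurendra 2026; Nguyen-Cung and Nguyen 2026b).

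For $\lambda\asymp1/\sqrt n$ this gives the rate $p/\sqrt n$. To get $\sqrt{p/n}$ from it, one must retune $\lambda$ for each $\delta$. Uniform convergence gives $\sqrt{p/n}$ for scalar linear predictors (Kakade, Sridharan, and Tewari 2008), but fails for general convex losses (Shalev-Shwartz et al. 2009).

We use a stronger property of R-ERM, which we call signed stability, and obtain the following results.

(1) For any optimization algorithm, the statistical part of the generalization error is
$$\mathcal O\Big(\beta_0\sqrt p+\min\big\{\beta_0p,\;LD\sqrt{p/n}\big\}\Big)$$
with probability $1-\delta$, for $p\le n$. We also prove a sharper version in terms of the gradient covariance, and an expected bound for training sets that are not i.i.d.

(2) For $\lambda\asymp 1/\sqrt n$ and $L,D\asymp1$, the probability that R-ERM has excess risk above $t$ is at most $4e^{-cnt^2}$. The previous bound has exponent of order $t\sqrt n$.

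(3) The bound in (1) is optimal up to constants whenever $\lambda\ge L/(D\sqrt n)$.

(4) The method also applies to early-stopped GD without a penalty term.

| Analysis | Statistical error for $\lambda\asymp1/\sqrt n$ |
|---|---|
| Meng et al. (2016) | $\sqrt p$ |
| Bousquet et al. (2020); Klochkov and Zhivotovskiy (2021) | $p\ln n/\sqrt n$ |
| Nguyen-Cung and Nguyen (2026a; 2026b) | $p/\sqrt n$ |
| Corollary 3.6, matched by Theorem 3.8 | $\sqrt{p/n}$ |

*Table 1: High-probability bounds when the Lipschitz constant, the diameter and the loss range are of order one.*

## 2 Preliminaries

This section fixes the setting and defines the stability notions. The letters $C$ and $c$ denote positive universal constants. All algorithms and selections are assumed measurable.

### 2.1 R-ERM and its Stability

Models $w$ lie in a separable Hilbert space $\mathcal H$. The loss $l(w,z)$ is convex and $L$-Lipschitz in $w\in\mathcal H$, and integrable under the data distribution $\mathcal P$. Unless stated otherwise, $S=(z_1,\dots,z_n)\sim\mathcal P^n$. Put
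$$R(w)=\mathbb E_{z\sim\mathcal P}\,l(w,z),\qquad R_S(w)=\frac1n\sum_{i=1}^nl(w,z_i).$$
This covers kernel predictors with a bounded kernel and any number of outputs.

The regularizer is $\Omega(w)=\lambda\|w\|^2+\Omega_0(w)$, where $\lambda>0$ and $\Omega_0:\mathcal H\to[0,\infty]$ is proper, convex and lower semicontinuous. For example, $\Omega_0$ can be a norm constraint or an $L_1$ penalty. The hypothesis space is $\mathcal F=\{\Omega<\infty\}$, and $D\in(0,\infty]$ is its diameter.

Let $\hat w$ minimize $R_S^r=R_S+\Omega$, and let $w^*$ minimize $R^r=R+\Omega$. Deleting one summand of $R_S$ moves $\hat w$ by at most $\beta_1$ (output stability) and changes its loss by at most $\beta_0$ (uniform stability), where
$$\beta_1=\frac{L}{2\lambda n},\qquad\beta_0=L\beta_1$$
(Bousquet and Elisseeff 2002). These notions allow the effects of several changes to add up. The following notion records their cancellation.

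Given $n$ pairs of instances $Z=(z_{i,+1},z_{i,-1})_{i\le n}$ and signs $\epsilon\in\{\pm1\}^n$, write $S_\epsilon=(z_{i,\epsilon_i})_{i\le n}$.

**Definition 2.1 (Signed Stability).** A deterministic algorithm $A$ has signed stability $\beta$ if the following holds. For every $Z$ and every $m\in[-1,1]^n$, there are a center $\bar w\in\mathcal H$ and vectors $u_1,\dots,u_n$ of norm at most $\beta$ in some Hilbert space such that
$$\|A(S_\epsilon)-\bar w\|\le\Big\|\sum_{i=1}^n(\epsilon_i-m_i)u_i\Big\|\qquad\text{for all }\epsilon\in\{\pm1\}^n.$$

### 2.2 Optimization Algorithms

Let $w_T\in\mathcal F$ be the output of an arbitrary optimization algorithm after $T$ iterations. Its convergence errors are
$$\rho_0(T)=R_S^r(w_T)-R_S^r(\hat w),\qquad\rho_1(T)=\|w_T-\hat w\|^2\le\rho_0(T)/\lambda .$$
They enter our bounds through
$$\rho(T)=2\rho_0(T)+\min\Big\{2L\sqrt{\rho_1(T)},\;\gamma\rho_1(T)\Big\}.$$
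The second entry of the minimum is included only when the loss is $\gamma$-smooth.

Section 4 uses the following known rates. Let $\Omega_0$ be the indicator of $\{\|w\|\le B\}$, with $\lambda B\le L$. Let $\kappa=1+\gamma/(2\lambda)$, and start the projected algorithms at $0$.

- GD on smooth losses has $\rho_0(T)\le LB(1-1/\kappa)^T$ (Karimi, Nutini, and Schmidt 2016).
- GD with subgradients and weighted averaging has $\rho_0(T)\le CL^2/(\lambda T)$ (Bubeck 2015, Theorem 3.9).
- SGD has $\rho_1(T)\le CL^2\ln(\ln(T)/\delta)/(\lambda^2T)$ with probability $1-\delta$, for $T\ge4$ and $\delta<1/e$ (Rakhlin, Shamir, and Sridharan 2012).
- SVRG on smooth losses halves $\mathbb E\rho_0$ with $\mathcal O(n+\kappa)$ gradient evaluations (Xiao and Zhang 2014).

## 3 Generalization Analysis

We first decompose the generalization error. We then give expected bounds, high-probability bounds and lower bounds. Full proofs are in the appendices.

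### 3.1 Generalization Error and its Decomposition

Let $R^*$ be the optimal risk, or any other finite reference value. The generalization error and the approximation error are
$$\mathcal E=R(w_T)-R^*,\qquad\mathcal E_{app}=R^r(w^*)-R^*.$$
Since $\Omega\ge0$, we have $\mathcal E\le\mathcal E_{app}+R^r(w_T)-R^r(w^*)$. Meng et al. replace the penalty by an equivalent constraint. The radius of that constraint depends on the sample, so we keep the penalty in $\mathcal E_{app}$ and $\rho_0$.

Subdifferentiation commutes with expectation here (Clarke 1983, Theorem 2.7.2). By the optimality of $w^*$ and the sum rule, we can therefore choose $g_z\in\partial l(w^*,z)$ whose mean $\bar g$ satisfies $-\bar g\in\partial\Omega(w^*)$. Following the approach of Carmon, Livni, and Yehudayoff (2024), we separate the linear part of the loss from the remainder:
$$h(w,z)=l(w,z)-l(w^*,z)-\langle g_z,w-w^*\rangle,\qquad \xi=\frac1n\sum_{i=1}^ng_{z_i}-\bar g,$$
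$$V(w)=\Omega(w)-\Omega(w^*)+\langle\bar g,w-w^*\rangle .$$
The function $h$ is nonnegative, $2L$-Lipschitz and zero at $w^*$, and $V(w)\ge\lambda\|w-w^*\|^2$. Write $Ph(w)$ and $P_nh(w)$ for the population and training averages of $h(w,\cdot)$. Then
$$R^r(w)-R^r(w^*)=Ph(w)+V(w),\tag{1}$$
$$R_S^r(w)-R_S^r(w^*)=P_nh(w)+V(w)+\langle\xi,w-w^*\rangle .\tag{2}$$
The vector $\xi$ is an average of independent terms. The main task is to bound $Ph(\hat w)$.

### 3.2 Expected Generalization Bounds for Convex Case

Our expected bound allows the training set to have any law. The risk is still measured under $\mathcal P$.

**Theorem 3.1.** *Let $S\sim Q$, where $\mathrm{KL}(Q\|\mathcal P^n)\le K$. For any optimization algorithm,*
$$\mathbb E\mathcal E\le\mathcal E_{app}+C\beta_0\sqrt{1+K}+C\min\Big\{\beta_0(1+K),\;LD\sqrt{\tfrac{1+K}{n}}\Big\}+\mathbb E\rho(T).$$

For $K=0$ this has the order of the expected bound of Meng et al. Conditioning an i.i.d. sample on an event of probability $\delta$ gives $K=\ln(1/\delta)$, so the dependence on $K$ governs the tail. The proof rests on three lemmas.

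**Lemma 3.2.** *(a) R-ERM has signed stability $\beta_1$.*

*(b) Suppose the loss is $\gamma$-smooth. Projected GD on $R_S$, with a fixed starting point, step size $\eta\le1/\gamma$ and $T$ iterations, has signed stability $\eta TL/n$.*

Part (a) is the classical comparison of regularized minimizers under two measures (see Steinwart and Christmann 2008, Chapter 5). Our main technical contribution is the next lemma.

**Lemma 3.3.** *Let $A$ have signed stability $\beta$. Let $\phi(w,z)\ge0$ be $G$-Lipschitz in $w$, not necessarily convex. Let $S\sim Q$ with $\mathrm{KL}(Q\|\mathcal P^n)\le K$, and let $z\sim\mathcal P$ be independent of $S$. Then for $k\in\{2,\infty\}$,*
$$\mathbb E\,P\phi(A(S))\le8\,\mathbb E\,P_n\phi(A(S))+CG\beta\sqrt{1+K}+\Big(\frac{32K}n\Big)^{1-1/k}\|\phi(A(S),z)\|_{L^k}.$$

**Lemma 3.4.** *Let $r_S=\min\{D,\|\xi\|/\lambda\}$. Then $\|\hat w-w^*\|\le r_S$ and $P_nh(\hat w)\le\|\xi\|r_S$. Moreover, every $w_T\in\mathcal F$ satisfies*
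$$\mathcal E\le\mathcal E_{app}+2Ph(\hat w)+\|\xi\|r_S+\rho(T).$$

*Proof Sketch of Theorem 3.1:*

*Step 1:* Pair each training instance with a test instance, and let a sign record which is which. Reveal the signs in rounds, halving the number of hidden signs each time. In each round, also reveal enough side information to make the hidden signs conditionally sub-Gaussian. With $q$ signs hidden, signed stability then locates $\hat w$ to within $\mathcal O(\beta_1\sqrt q)$.

*Step 2:* An entropy count shows that a hidden sign has become predictable by this round with probability $\mathcal O(K/q)$. While a sign is unpredictable, the two losses of its pair are comparable. We can thus usually continue until $q\asymp1+K$, at a cost of order $\beta_0\sqrt{1+K}$. This gives Lemma 3.3, which we apply to $h$ and combine with Lemma 3.4.

The pairing follows Steinke and Zakynthinou (2020). Recursions over block sizes were used for stability by Feldman and Vondrák (2019) and Bousquet et al. (2020). Splitting a measure into concentrated parts at a small entropy cost is an idea of Austin (2018) and Eldan (2020); we prove the elementary version that we need.

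### 3.3 High-Probability Generalization Bounds for Convex Case

Let $v=\sup_{\|y\|\le1}\mathrm{Var}\langle y,g_z\rangle\le L^2$ be the largest directional variance of the gradient at $w^*$. The following is our main result.

**Theorem 3.5.** *Let $\delta\in(0,1)$, $p=\ln(4/\delta)$, and*
$$\Delta=\frac L{\sqrt n}+\sqrt{\frac{vp}n}+\frac{Lp}n.$$
*With probability at least $1-\delta$ over $S$, simultaneously for all optimization algorithms and all $T$,*
$$\mathcal E\le\mathcal E_{app}+C\beta_0\sqrt p+C\min\{\Delta^2/\lambda,\;D\Delta\}+\rho(T).\tag{3}$$
*In particular, if $p\le n$, then*
$$\mathcal E\le\mathcal E_{app}+C\beta_0\sqrt p+C\min\big\{\beta_0p,\;LD\sqrt{p/n}\big\}+\rho(T).\tag{4}$$

The statistical term in (4) is never larger in order than $\beta_0p$. It is of smaller order once $p\gg1+n\lambda^2D^2/L^2$. Bound (3) gives an improvement even without a constraint. For example, if $v\le L^2/\sqrt p$ and $p\le n^{2/3}$, its statistical term is $\mathcal O(\beta_0\sqrt p)$.

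**Corollary 3.6.** *Let $\Omega_0$ be the indicator of $\{\|w\|\le B\}$, and let $\lambda=L/(B\sqrt n)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(w_T)-\min_{\|w\|\le B}R(w)\le CLB\sqrt{\frac{\ln(4/\delta)}n}+\rho(T).$$

Early stopping can take the place of the penalty.

**Corollary 3.7.** *Suppose the loss is $\gamma$-smooth. Run GD on $R_S$ from $0$, projected onto $\{\|w\|\le B\}$, with step size $\eta\le1/\gamma$. For each $T\ge1$, with probability at least $1-\delta$,*
$$R(w_T)-\min_{\|w\|\le B}R(w)\le C\Big(\frac{B^2}{\eta T}+\frac{L^2\eta T}n\sqrt p+LB\sqrt{\frac pn}\Big).$$
*For $\eta T=B\sqrt n/L$, the right side is $\mathcal O(LB\sqrt{p/n})$.*

### 3.4 Lower Bounds for Convex Case

Both statistical terms of Theorem 3.5 are needed, even for the exact minimizer.

**Theorem 3.8.** *Let $w_T=\hat w$.*

*(a) Let $L,\lambda,D$ be positive and finite, let $\delta\le c$, and suppose $p\le n$. There is a one-dimensional problem with $\mathcal E_{app}=0$ such that, with probability greater than $\delta$,*
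$$\mathcal E\ge c\min\big\{\beta_0p,\;LD\sqrt{p/n}\big\}.$$

*(b) Let $n\ge2$ and $1\le q\le n$ be integers. There is a problem with $L=3$, $\lambda=1/(2n)$ and $v\le3\sqrt q/n$ such that, with probability at least $(4n+1)^{-8q}$,*
$$\mathcal E-\mathcal E_{app}\ge\sqrt q/2-5/4.$$

If $\lambda\ge L/(D\sqrt n)$, then $\beta_0\sqrt p$ is at most the minimum in (4). Part (a) therefore shows that (4) has the exact worst-case order in this range.

In part (b), take $1\ll q\le\sqrt n/\ln n$, so that $p\asymp q\ln n$. Then $\beta_0=9$ and $\Delta^2/\lambda=\mathcal O(1)$, while the error is at least of order $\beta_0\sqrt{p/\ln n}$. So the term $\beta_0\sqrt p$ in (3) is necessary up to a factor $\sqrt{\ln n}$.

## 4 Sufficient Training and Optimal Generalization Error

We now ask how long each algorithm must run in the setting of Corollary 3.6. As in Meng et al., training is sufficient once the convergence term is no larger than the statistical term. Here this means $\rho(T)=\mathcal O(LB\sqrt{p/n})$.

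The objective $R_S^r$ is $3L$-Lipschitz on the ball, and $\rho_1\le\rho_0/\lambda$. Hence $\rho(T)\le8L\sqrt{\rho_1(T)}$, and for smooth losses also $\rho(T)\le2\kappa\rho_0(T)$. Substituting the rates of Section 2.2 gives Table 2.

| Algorithm | Loss | Sufficient gradient evaluations |
|---|---|---|
| GD | smooth | $\mathcal O(n\kappa\ln(\kappa n))$ |
| SVRG | smooth | $\mathcal O((n+\kappa)\ln(\kappa n/\delta))$ |
| GD | nonsmooth | $\mathcal O(n^3)$ |
| SGD | nonsmooth | $\mathcal O(n^2\ln\ln n)$ |

*Table 2: Training that suffices for excess risk $\mathcal O(LB\sqrt{p/n})$ with probability $1-\delta$. The SVRG row uses Markov's inequality.*

For GD and SGD, neither the objective nor the number of iterations depends on $\delta$. A single run thus has the optimal statistical rate at every confidence level. We do not claim that these running times are optimal.

## 5 Conclusion

We have shown that R-ERM has lighter tails than its uniform stability implies, and that every sufficiently trained optimization algorithm inherits the resulting bound. The gain is in the dependence on the confidence level. At fixed confidence our bounds have the same order as earlier ones, and we have not optimized the constants. Two questions remain open: the factor $\sqrt{\ln n}$ between (3) and Theorem 3.8(b), and the exact worst-case tail for $\lambda\ll L/(D\sqrt n)$.

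## References

- Austin, T. 2018. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128.
- Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- Bousquet, O. 2002. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *JMLR* 2.
- Bousquet, O.; Klochkov, Y.; and Zhivotovskiy, N. 2020. Sharper bounds for uniformly stable algorithms. *COLT*.
- Bubeck, S. 2015. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.* 8.
- Carmon, D.; Livni, R.; and Yehudayoff, A. 2024. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.
- Clarke, F. H. 1983. *Optimization and Nonsmooth Analysis*. Wiley.
- Dewasurendra, P. 2026. The sharp tail of uniform stability. arXiv:2608.24098.
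- Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields* 176.
- Feldman, V., and Vondrák, J. 2019. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- Kakade, S.; Sridharan, K.; and Tewari, A. 2008. On the complexity of linear prediction. *NIPS*.
- Karimi, H.; Nutini, J.; and Schmidt, M. 2016. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
- Klochkov, Y., and Zhivotovskiy, N. 2021. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*.
- Meng, Q.; Wang, Y.; Chen, W.; Wang, T.; Ma, Z.-M.; and Liu, T.-Y. 2016. Generalization error bounds for optimization algorithms via stability. arXiv:1609.08397.
- Montgomery-Smith, S. J. 1990. The distribution of Rademacher sums. *Proc. AMS* 109.
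- Nguyen-Cung, T., and Nguyen, B. T. 2026a. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Nguyen-Cung, T., and Nguyen, B. T. 2026b. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.
- Rakhlin, A.; Shamir, O.; and Sridharan, K. 2012. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.
- Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2009. Stochastic convex optimization. *COLT*.
- Steinke, T., and Zakynthinou, L. 2020. Reasoning about generalization via conditional mutual information. *COLT*.
- Steinwart, I., and Christmann, A. 2008. *Support Vector Machines*. Springer.
- Xiao, L., and Zhang, T. 2014. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.* 24.

## 6 Appendices

### 6.1 Proof of Lemma 3.2

Fix $Z$ and $m$, and define the weighted risk
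$$R_m(w)=\frac1n\sum_{i=1}^n\sum_{b=\pm1}\frac{1+bm_i}2\,l(w,z_{i,b}).$$

(a) Let $\bar w$ minimize $R_m+\Omega$. By the sum rule, there are $g_{i,b}\in\partial l(\bar w,z_{i,b})$ and $\omega\in\partial\Omega(\bar w)$ with
$$\omega+\frac1n\sum_{i,b}\frac{1+bm_i}2g_{i,b}=0.$$
For every $\epsilon$, it follows that
$$\omega+\frac1n\sum_ig_{i,\epsilon_i}=\frac1{2n}\sum_i(\epsilon_i-m_i)(g_{i,+1}-g_{i,-1}).$$
The left side is a subgradient of $R^r_{S_\epsilon}$ at $\bar w$. This function is $2\lambda$-strongly convex, so the distance from $\bar w$ to its minimizer is at most the norm of that subgradient divided by $2\lambda$. Take $u_i=(g_{i,+1}-g_{i,-1})/(4\lambda n)$, which has norm at most $\beta_1$.

(b) Let $w_t$ and $\bar w_t$ be the iterates on $R_{S_\epsilon}$ and $R_m$. The projection and the map $w\mapsto w-\eta\nabla R_{S_\epsilon}(w)$ are nonexpansive. Thus
$$\|w_{t+1}-\bar w_{t+1}\|\le\|w_t-\bar w_t\|+\Big\|\sum_i(\epsilon_i-m_i)u_{i,t}\Big\|,$$
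where $u_{i,t}=\frac\eta{2n}\big(\nabla l(\bar w_t,z_{i,+1})-\nabla l(\bar w_t,z_{i,-1})\big)$ has norm at most $\eta L/n$. Sum over $t$ and apply the Cauchy–Schwarz inequality. Definition 2.1 then holds with center $\bar w_T$ and $u_i=\sqrt T\,(u_{i,0},\dots,u_{i,T-1})\in\mathcal H^T$. $\Box$

### 6.2 Proof of Lemma 3.3

We write $H$ for Shannon entropy in nats. We first prove the partition lemma that supplies the side information.

**Lemma 6.1.** *Let $Y$ be a random vector in $\mathbb R^q$ with finitely many values. There is a function $U$ of $Y$ such that, with $M=\mathbb E[Y\mid U]$,*
$$8H(U)\le\mathbb E\|M\|^2\qquad\text{and}\qquad\mathbb E\big[\langle y,Y-M\rangle^4\mid U\big]\le6^4\|y\|^4\quad\text{for all }y\in\mathbb R^q.$$

**Proof:** Among the finitely many partitions of the support of $Y$, choose one that maximizes $\mathbb E\|M\|^2-8H(U)$, where $U$ is the cell containing $Y$. The trivial partition has a nonnegative value, which proves the first claim.

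Fix a cell of probability $a$, a unit vector $y$ and $t>0$. Let $\theta$ be the conditional probability of $\{\langle y,Y-M\rangle\ge t\}$ in this cell. We have $\theta<1$, since $Y-M$ is conditionally centered. If $\theta>0$, split the cell according to this event. Then $\mathbb E\|M\|^2$ increases by at least $a\theta t^2$, while $H(U)$ increases by
$$a\Big(\theta\ln\frac1\theta+(1-\theta)\ln\frac1{1-\theta}\Big)\le a\theta\ln\frac e\theta.$$
Maximality gives $t^2\le8\ln(e/\theta)$, that is, $\theta\le e^{1-t^2/8}$. The same holds for $-y$. The conditional fourth moment is therefore at most
$$\int_0^\infty4t^3\cdot2e^{1-t^2/8}\,dt=256e<6^4.\qquad\Box$$

We now prove Lemma 3.3.

*Step 1: Pairing.* Draw $S\sim Q$, $S'\sim\mathcal P^n$ and uniform signs $\epsilon$ independently. Define $Z$ by $z_{i,\epsilon_i}=z_i$ and $z_{i,-\epsilon_i}=z_i'$. Then $W=A(S)=A(S_\epsilon)$ is a function of $(Z,\epsilon)$.

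The map $(S,S',\epsilon)\mapsto(Z,\epsilon)$ is a bijection. If $Q$ were $\mathcal P^n$, then $\epsilon$ would be uniform and independent of $Z$. The chain rule for relative entropy thus gives
$$H(\epsilon\mid Z)\ge n\ln2-K.\tag{5}$$

Let $\pi$ be an independent uniform permutation of $\{1,\dots,n\}$, and put $I=\pi(1)$. Define
$$X=\phi(W,z_{I,\epsilon_I}),\qquad X'=\phi(W,z_{I,-\epsilon_I}).$$
Then $\mathbb EX=\mathbb EP_n\phi(W)$, and $X'$ has the law of $\phi(A(S),z)$.

*Step 2: Revealing the signs.* Let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J+1$, put
$$q_j=\lfloor n/2^j\rfloor,\qquad N_j=\{\pi(1),\dots,\pi(q_j)\}.$$
The set $N_j$ indexes the signs hidden in round $j$. Note that $q_J=1$ and $q_{J+1}=0$.

Start with $\mathcal G_0=\sigma(Z)$. For $0\le j\le J$, apply Lemma 6.1 to the conditional law of $(\epsilon_i)_{i\in N_j}$ given $\mathcal G_j$. Break ties between partitions in a fixed order, and call the resulting cell $U_j$. Define
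$$\mathcal G_j^+=\mathcal G_j\vee\sigma(U_j),\qquad\mathcal G_{j+1}=\mathcal G_j^+\vee\sigma\big(N_{j+1},(\epsilon_i)_{i\notin N_{j+1}}\big),$$
$$m_j=\mathbb E[\epsilon\mid\mathcal G_j^+],\qquad\mu_j=\mathbb E\sum_{i\in N_j}m_{j,i}^2 .$$

By induction, $\mathcal G_j^+$ contains $\sigma(N_j)$ and is contained in $\sigma(Z,\epsilon,N_0,\dots,N_j)$. Given the latter, $(\pi(1),\dots,\pi(q_j))$ is a uniform ordering of $N_j$. We obtain the following property.

$(\ast)$ Given $\mathcal G_j^+$, this ordering is uniform and independent of $\epsilon$.

*Step 3: Counting entropy.* By Lemma 6.1,
$$H(\epsilon\mid\mathcal G_j)=H(U_j\mid\mathcal G_j)+H(\epsilon\mid\mathcal G_j^+)\le\mu_j/8+H(\epsilon\mid\mathcal G_j^+).$$
A sign with mean $m$ has entropy at most $\ln2-m^2/2$. By $(\ast)$, revealing $N_{j+1}$ does not change the conditional law of $\epsilon$, and each index of $N_j$ falls outside $N_{j+1}$ with probability at least $1/2$. The chain rule and subadditivity give
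$$\begin{aligned}H(\epsilon\mid\mathcal G_j^+)-H(\epsilon\mid\mathcal G_{j+1})&\le\mathbb E\sum_{i\in N_j\setminus N_{j+1}}\big(\ln2-m_{j,i}^2/2\big)\\&\le(q_j-q_{j+1})\ln2-\mu_j/4.\end{aligned}$$
Sum these inequalities over $j$, using $H(\epsilon\mid\mathcal G_{J+1})=0$. This yields $H(\epsilon\mid Z)\le n\ln2-\sum_j\mu_j/8$. Comparing with (5),
$$\sum_{j=0}^J\mu_j\le8K.\tag{6}$$

*Step 4: Locating the output.* Let $\mathcal K_j=\mathcal G_j^+\vee\sigma(I)$. These $\sigma$-fields increase with $j$. By $(\ast)$, the signs have the same conditional law given $\mathcal K_j$ as given $\mathcal G_j^+$.

Condition on $\mathcal K_j$. Take the center $\bar w_j$ and the vectors $u_i$ that Definition 2.1 provides for $(Z,m_j)$, and let $(e_s)$ be an orthonormal basis of the span of the $u_i$. Since $\epsilon_i=m_{j,i}$ for $i\notin N_j$,
$$\|W-\bar w_j\|^2\le\sum_s\Big(\sum_{i\in N_j}(\epsilon_i-m_{j,i})\langle u_i,e_s\rangle\Big)^2 .$$
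By the triangle inequality and Lemma 6.1, the conditional $L^2$ norm of the right side is at most $36\sum_s\sum_{i\in N_j}\langle u_i,e_s\rangle^2\le36\beta^2q_j$. Hence
$$\mathbb E\big[\|W-\bar w_j\|^4\mid\mathcal K_j\big]^{1/4}\le6\beta\sqrt{q_j}.\tag{7}$$

Put $F_j=\max_{b=\pm1}\phi(\bar w_j,z_{I,b})$, which is $\mathcal K_j$-measurable. When $|m_{j,I}|\le1/2$, each value of $\epsilon_I$ has conditional probability at least $1/4$. On this event, nonnegativity of $\phi$ and (7) give
$$F_j\le4\,\mathbb E[\phi(\bar w_j,z_{I,\epsilon_I})\mid\mathcal K_j]\le4\,\mathbb E[X\mid\mathcal K_j]+24G\beta\sqrt{q_j}.\tag{8}$$

*Step 5: Stopping.* Let $\tau$ be the first $j\le J$ with $|m_{j,I}|>1/2$, and let $\tau=J+1$ if there is none. By $(\ast)$, $\mathbb Em_{j,I}^2=\mu_j/q_j$. Markov's inequality and (6) give
$$\mathbb P(\tau\le j)\le\sum_{s\le j}\frac{4\mu_s}{q_s}\le\frac{32K}{q_j}\qquad(0\le j\le J).\tag{9}$$

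We modify $\tau$ so that its conditional stopping probabilities have a bounded sum. For $0\le j\le J$, let $a_j=\mathbb P(\tau=j+1\mid\mathcal K_j)$. With $\min\emptyset=\infty$, define
$$\tau'=\min\{j+1:a_0+\dots+a_j>1\},\qquad\nu=\min\{\tau,\tau'\},\qquad b_j=\mathbb P(\nu=j+1\mid\mathcal K_j).$$
The events $\{\tau'>j+1\}$, $\{\tau'=j+1\}$ and $\{\nu\le j\}$ belong to $\mathcal K_j$. On them we have $b_j=a_j$, $b_j\le1$ and $b_j=0$, respectively. Therefore
$$\sum_{j=0}^Jb_j\le2\quad\text{almost surely.}\tag{10}$$
Also, $b_j>0$ implies $\tau>j$, so (8) holds wherever $b_j>0$.

By Markov's inequality, $\mathbb P(\tau'\le j)\le\sum_{s<j}\mathbb Ea_s\le\mathbb P(\tau\le j)$. So (9) gives $\mathbb P(\nu\le j)\le64K/q_j$ for $j\le J$. We have $q_{j+1}\ge q_j/3$ for $j<J$, and $q_J=1$. With $x=192(1+K)$, it follows that
$$\theta_j:=\mathbb P(\nu=j+1)\le\min\{1,x/q_j\}\qquad(0\le j\le J).\tag{11}$$

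*Step 6: Summing over rounds.* We have $X'\le F_j+G\|W-\bar w_j\|$. Use (8) for the first term, and Hölder's inequality with (7) for the second:
$$\begin{aligned}\mathbb E[X'\mathbf 1_{\nu=j+1}]&\le\mathbb E[b_jF_j]+6G\beta\sqrt{q_j}\,\theta_j^{3/4}\\&\le4\,\mathbb E[b_jX]+30G\beta\sqrt{q_j}\,\theta_j^{3/4}.\end{aligned}$$
Since $q_j\ge2q_{j+1}$, (11) gives two geometric series:
$$\sum_j\sqrt{q_j}\,\theta_j^{3/4}\le\sum_{q_j\le x}\sqrt{q_j}+x^{3/4}\sum_{q_j>x}q_j^{-1/4}\le\frac{\sqrt x}{1-2^{-1/2}}+\frac{\sqrt x}{1-2^{-1/4}}\le10\sqrt x .$$
The variable $\nu$ takes values in $\{0,\dots,J+1\}$, and $\nu=0$ exactly when $\tau=0$. Summing over $j$ and using (10),
$$\mathbb EX'\le8\,\mathbb EX+300G\beta\sqrt x+\mathbb E[X'\mathbf 1_{\tau=0}].$$
Finally, $\mathbb P(\tau=0)\le32K/n$ by (9). Hölder's inequality bounds the last term as claimed. $\Box$

### 6.3 Proofs of Lemma 3.4 and Theorem 3.1

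**Proof of Lemma 3.4:** By (2) and the optimality of $\hat w$,
$$P_nh(\hat w)+\lambda\|\hat w-w^*\|^2\le\|\xi\|\,\|\hat w-w^*\|.$$
This gives the first two claims.

Applying (2) to $w_T$ gives $V(w_T)\le\rho_0(T)+\|\xi\|\,\|w_T-w^*\|$. The last product is at most $\|\xi\|D$, and also at most $V(w_T)/2+\|\xi\|^2/(2\lambda)$. Hence
$$V(w_T)\le2\rho_0(T)+\|\xi\|r_S.$$

By Lipschitz continuity, $h(w_T,z)\le h(\hat w,z)+2L\sqrt{\rho_1(T)}$. If the loss is $\gamma$-smooth, then $h$ is $\gamma$-smooth and nonnegative on $\mathcal H$, so $\|\nabla h\|^2\le2\gamma h$. In that case
$$h(w_T,z)\le h(\hat w,z)+\sqrt{2\gamma h(\hat w,z)\rho_1(T)}+\frac\gamma2\rho_1(T)\le2h(\hat w,z)+\gamma\rho_1(T).$$
Inserting these bounds in (1) proves the last claim. $\Box$

**Proof of Theorem 3.1:** Under $\mathcal P^n$ we have $\mathbb E\|\xi\|\le L/\sqrt n$, and replacing one instance changes $\|\xi\|$ by at most $2L/n$. By McDiarmid's inequality, for all $s>0$,
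$$\mathbb P\big(n\|\xi\|^2/L^2>2+4s\big)\le\mathbb P\big(\sqrt n\,\|\xi\|/L>1+\sqrt{2s}\big)\le e^{-s}.$$
Thus $\mathbb E\exp\big(n\|\xi\|^2/(8L^2)\big)\le2e^{1/4}\le e$. The Donsker–Varadhan inequality then gives
$$\mathbb E_Q\|\xi\|^2\le x^2,\qquad\text{where }x=L\sqrt{8(1+K)/n}.$$

Let $r=\min\{D,x/\lambda\}$. Under $Q$ we have $\|r_S\|_{L^2}\le r$, so Lemma 3.4 yields
$$\mathbb EP_nh(\hat w)\le\mathbb E[\|\xi\|r_S]\le xr,\qquad\|h(\hat w,z)\|_{L^2}\le2Lr.$$
By Lemma 3.2(a), Lemma 3.3 applies with $\phi=h$, $G=2L$, $\beta=\beta_1$ and $k=2$. It gives
$$\mathbb EPh(\hat w)\le12xr+C\beta_0\sqrt{1+K}.$$
Take expectations in Lemma 3.4, and note that $xr=\min\{Dx,\,16\beta_0(1+K)\}$. $\Box$

### 6.4 Proofs of Theorem 3.5 and its Corollaries

We use the following consequence of Bousquet's (2002) inequality. Let $\xi$ be the average of $n$ i.i.d. centered vectors in a separable Hilbert space, with norms at most $b$ and directional variances at most $v$. Then with probability at least $1-e^{-p}$,
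$$\|\xi\|\le2\,\mathbb E\|\xi\|+\sqrt{2vp/n}+Cbp/n.$$

**Proof of Theorem 3.5:** Taking $b=2L$, we have $\mathbb P(\|\xi\|>x)\le\delta/4$ for $x=C\Delta$. Let $r=\min\{D,x/\lambda\}$. On $\{\|\xi\|\le x\}$, Lemma 3.4 gives $P_nh(\hat w)\le xr$ and $h(\hat w,z)\le2Lr$.

Let $C_0$ be the constant of Lemma 3.3, and define
$$t=8xr+2C_0\beta_0\sqrt{1+p}+\frac{64Lrp}n,\qquad E=\{\|\xi\|\le x,\ Ph(\hat w)>t\}.$$
Suppose that $\mathbb P(E)\ge\delta/2$. The conditional law $Q=\mathcal P^n(\cdot\mid E)$ then satisfies $\mathrm{KL}(Q\|\mathcal P^n)=\ln(1/\mathbb P(E))\le p$. Lemma 3.3 with $\phi=h$ and $k=\infty$ gives $\mathbb E_QPh(\hat w)\le t$. This contradicts the definition of $E$.

So with probability at least $1-\delta$, both $\|\xi\|\le x$ and $Ph(\hat w)\le t$ hold. This event depends only on $S$. Since $Lp/n\le\Delta$ and $p\ge1$, Lemma 3.4 gives (3) on this event for every $w_T\in\mathcal F$. If $p\le n$, then $\Delta\le3L\sqrt{p/n}$, which gives (4). $\Box$

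In both corollaries the left side is at most $2LB$, so we may assume $p\le n$.

**Proof of Corollary 3.6:** Apply (4) with $D=2B$ and $\beta_0=LB/(2\sqrt n)$. Then use $R^r(w^*)\le\min_{\|w\|\le B}R(w)+\lambda B^2$, where $\lambda B^2=LB/\sqrt n$. $\Box$

**Proof of Corollary 3.7:** Take $\Omega$ to be the indicator of the ball, and let $w^*$ minimize $R$ over the ball. Identities (1) and (2) still hold, with $V\ge0$. Projected GD satisfies $R_S(w_T)-R_S(w^*)\le B^2/(2\eta T)$ (Beck and Teboulle 2009, Theorem 3.1). So (2) gives
$$P_nh(w_T)+V(w_T)\le\frac{B^2}{2\eta T}+2B\|\xi\|.$$
Also $h(w_T,z)\le4LB$. Repeat the conditioning argument of Theorem 3.5 for $A(S)=w_T$, with $x=CL\sqrt{p/n}$ and with $\beta=\eta TL/n$ from Lemma 3.2(b). With probability at least $1-\delta$, we get $\|\xi\|\le x$ and
$$Ph(w_T)\le\frac{4B^2}{\eta T}+16Bx+\frac{2C_0L^2\eta T}n\sqrt{1+p}+\frac{128LBp}n.$$
The claim follows from (1). $\Box$

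### 6.5 Proof of Theorem 3.8

(a) Let $z$ be a uniform sign, and let $\bar z$ be the sample mean. There is a universal $a\ge1$ such that
$$\mathbb P\big(\bar z\ge s/(a\sqrt n)\big)\ge a^{-1}e^{-as^2}\qquad(0<s\le\sqrt n)$$
(Montgomery-Smith 1990). Take $s^2=p/(2a)$ and $t=s/(2a\sqrt n)\le1$. Then $\mathbb P(\bar z\ge2t)\ge\sqrt\delta/(2a)>\delta$ when $\delta$ is below a universal constant.

Let $\Omega_0$ be the indicator of $[-D/2,D/2]$, and let $l(w,z)=\frac L2(t|w|-zw)$. This loss is convex and $L$-Lipschitz. Its risk is $R(w)=Lt|w|/2$, so $w^*=0$ and $\mathcal E_{app}=0$. When $\bar z\ge2t$,
$$\hat w=\min\Big\{\frac D2,\frac{L(\bar z-t)}{4\lambda}\Big\},\qquad\text{so}\qquad\mathcal E\ge\frac{Lt}2\min\Big\{\frac D2,\frac{Lt}{4\lambda}\Big\}.$$
Since $t\asymp\sqrt{p/n}$, this proves (a).

(b) Let $z$ be uniform on $\{1,\dots,2n\}$, and let $x(S)\in\mathbb Z^{2n}$ be the vector of counts of $S$. An $\ell_1$ ball of radius $8q$ about an integer point contains at most $(4n+1)^{8q}$ integer points. Greedy coloring therefore splits the count vectors into at most that many classes, each with pairwise $\ell_1$ distances at least $8q$. Fix a class $\mathcal X$ with $\mathbb P(x(S)\in\mathcal X)\ge(4n+1)^{-8q}$. As the entries are integers, distinct $x,x'\in\mathcal X$ also satisfy $\|x-x'\|^2\ge8q$.

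Let $\Omega_0=0$. For $w=(y,u)\in\mathbb R^{2n}\times\mathbb R^{\mathcal X}$, define
$$\psi(w)=\frac1n\max_{x\in\mathcal X}\Big(\frac{\langle x,y\rangle}2-\sqrt q\,u_x-\frac{\|x\|^2}8\Big),\qquad\varphi_z(u)=\max\big(\{0\}\cup\{u_x:x_z=0\}\big),$$
$$l(w,z)=-y_z+\psi(w)+\varphi_z(u).$$
Each of the three summands is convex and $1$-Lipschitz.

*The empirical minimizer.* Suppose $x(S)=x\in\mathcal X$. Then
$$nR_S^r(w)=-\langle x,y\rangle+n\psi(w)+\tfrac12\|w\|^2+\sum_i\varphi_{z_i}(u).$$
Consider the point $(x/2,\sqrt q\,e_x)$. There, the piece of $n\psi$ indexed by $x$ equals $\|x\|^2/8-q$. Any other piece equals $(\|x\|^2-\|x-x'\|^2)/8$, which is no larger. So $(x/2,-\sqrt q\,e_x)$ is a subgradient of $n\psi$, and the point minimizes the sum of the first three terms. The last term is nonnegative and vanishes at this point. Hence $\hat w=(x/2,\sqrt q\,e_x)$.

*Its risk.* At least half of the instances $z$ have $x_z=0$. Thus
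$$R(\hat w)\ge-\frac14-\frac qn+\frac{\sqrt q}2,\qquad R^r(w^*)\le R^r(0)\le0,$$
which gives the claimed error.

*The gradient variance.* Write $w^*=(y^*,u^*)$. We have $u^*\ge0$, since raising a negative coordinate to zero would decrease $R^r$. By the sum rule we can take $g_z=(-e_z,f_z)+\zeta$, with $f_z\in\partial\varphi_z(u^*)$ and a common $\zeta\in\partial\psi(w^*)$, such that $\bar g+w^*/n=0$.

The entries of $f_z$ are nonnegative and sum to at most $1$. The $u$-entries of $\zeta$ sum to $-\sqrt q/n$. Summing the $u$-entries of $\bar g+w^*/n=0$ therefore gives
$$\mathbb E\|f_z\|^2\le\mathbb E\|f_z\|_1\le\sqrt q/n.$$
The directional variances of $e_z$ are at most $1/(2n)$. Hence $v\le1/n+2\sqrt q/n\le3\sqrt q/n$. $\Box$

**Remark.** The same set $\mathcal X$ shows that output stability cannot replace signed stability in Lemma 3.3. The algorithm
$$A(S)=\sum_{x\in\mathcal X}\big(q-\|x(S)-x\|_1\big)_+e_x$$
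has output stability $1$. Given $x(S)\in\mathcal X$, its training loss under $\varphi_z$ is zero and its risk is at least $q/2$. The conclusion of Lemma 3.3 would bound this risk by $\mathcal O(\sqrt{q\ln n}+q^2\ln(n)/n)$, which is false for $\ln n\ll q\ll n/\ln n$.
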